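# When does model averaging beat the unstructured fit in linear mixed-effects models?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This article asks when an average of mixed-model predictors, weighted by Stein's risk estimate, has smaller risk than its unstructured component for all values of the random effects. We consider balanced designs and nested covariance structures that are quadratic subspaces, fitted by maximum likelihood without a nonnegativity constraint on the random-effects covariance matrix. With one structured candidate, dominance holds at all sample sizes above a stated minimum if and only if an explicit index of the structure is at least four, with a single exception in dimension three. With spherical, diagonal and unstructured candidates, it holds if and only if there are at least five random effects. For known error variance and a large enough index, the two-model average also dominates the Efron–Morris estimator. Examples with known error variance show that dominance can fail under the nonnegativity constraint, and under unequal cluster sizes.

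*Some key words*: Covariance structure; Efron–Morris estimator; Model averaging; Quadratic subspace; Stein phenomenon.

## 1. INTRODUCTION

The covariance matrix of the random effects in a mixed model can be left unstructured, which risks overfitting, or given a structure, which risks bias. Zhang et al. (2014) avoided the choice by averaging the resulting predictors. Their weights minimize Stein's estimate of the conditional risk, extending the Mallows weights of Hansen (2007) by means of the degrees of freedom of Liang et al. (2008) and Greven & Kneib (2010). They proved that the ratio of the loss to that of the best weights tends to one. Barnhard (2026) has since obtained oracle inequalities for such averages of general nonlinear shrinkage rules.

Table 1 of Zhang et al. (2014) shows something that these results do not explain. The average beats the largest model in all eight configurations, including those in which every smaller covariance structure is wrong. A loss ratio cannot detect this, because the losses grow with the number of clusters while the differences may stay bounded. Is averaging over covariance structures always better than leaving the covariance matrix unstructured?

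For least squares the analogous question has been answered. Mallows averaging of nested regressions dominates the full regression when the regressors enter in groups of at least four; Hansen (2014) proved this in local asymptotics, and Zhang et al. (2016) gave a finite-sample result. Those candidates are linear in the data. Mixed-model predictors are not, and they are already shrinkage estimators. In balanced designs the unstructured predictor is, up to a constant, the estimator of Efron & Morris (1972). That estimator has been improved by additional scalar shrinkage (Efron & Morris, 1976; Tsukuma & Kubokawa, 2007), and Matsuda et al. (2023) obtained asymptotic improvements of its Bayesian counterpart by scalar and columnwise shrinkage. Closest to our problem, Yuasa & Kubokawa (2023) combined the Efron–Morris and James–Stein estimators with random weights and proved minimaxity, which is a comparison with the unshrunken data.

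We compare the average with its own largest component. For balanced designs, quadratic-subspace structures and unconstrained likelihood fits, we prove finite-sample dominance under conditions on a single index of each structure. The condition is necessary and sufficient for two candidates, and for the three structures used by Zhang et al. (2014). We then show what is lost when the fits are constrained or the design is unbalanced. Proofs are in the Appendix.

## 2. MODEL AVERAGING AND RISK DOMINANCE

Consider the model

$$y_i=X_i\beta+Z_ib_i+\varepsilon_i,\qquad b_i\sim N(0,D),\quad \varepsilon_i\sim N(0,\sigma^2I)\qquad(i=1,\ldots,n),$$

with independent $b_i$ and $\varepsilon_i$, and $k\ge2$ random effects per cluster. Let $y$ be the stacked response and $\mu=E(y\mid b)$. A predictor has conditional risk $R(\hat\mu)=E_{y|b}\|\hat\mu-\mu\|^2$ and marginal risk $r(\hat\mu)=E_bR(\hat\mu)$.

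Let $\hat\mu_1,\ldots,\hat\mu_S$ be the empirical best linear unbiased predictors under $S\ge2$ covariance structures, and put $\hat\mu(w)=\sum_sw_s\hat\mu_s$. The weight vector $\hat w$ of Zhang et al. (2014) minimizes

$$\|y-\hat\mu(w)\|^2+2\sigma^2\sum_{s=1}^Sw_s\,\mathrm{tr}(\partial\hat\mu_s/\partial y')\tag{1}$$

over the unit simplex. If $\sigma^2$ is unknown, an estimate $\hat\sigma^2$ is substituted after differentiation. We take the residual mean square from the least squares fit with $b$ treated as fixed.

*Assumption* 1. For every $i$, $Z_i'Z_i=M$, a positive-definite matrix, and $X_i=(x_i'\otimes Z_i,\,U_i)$ with $Z_i'U_i=0$. The $n\times p$ matrix with rows $x_i'$ has rank $p$, and $n\ge k+p+2$. Either part of $X_i$ may be absent.

A quadratic subspace is a linear space of symmetric matrices that is closed under squaring (Seely, 1971; Jensen, 1988). Ours always contain $I$. Examples are the spherical matrices $\tau I$ and the diagonal, block-diagonal, compound symmetric and symmetric circulant matrices.

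*Assumption* 2. The candidates share $X_i$ and $Z_i$. Candidate $s$ requires $M^{1/2}DM^{1/2}\in\mathcal Q_s$, where $\mathcal Q_1\supsetneq\cdots\supsetneq\mathcal Q_S$ are quadratic subspaces and $\mathcal Q_1$ consists of all symmetric $k\times k$ matrices.

When $M\in\mathcal Q_s$, the requirement is simply $D\in\mathcal Q_s$. We call a fit *unconstrained* if the likelihood is maximized over all $D$ in the structure for which $\mathrm{cov}(y_i)$ is positive definite, and *constrained* if $D\succeq0$ is imposed. Fits are unconstrained unless otherwise stated.

Let $O$ be an $n\times(n-p)$ matrix with orthonormal columns orthogonal to the matrix with rows $x_i'$. Put

$$Y=O'(Z_1'y_1,\ldots,Z_n'y_n)'M^{-1/2},\qquad \Theta=O'(b_1,\ldots,b_n)'M^{1/2},\qquad W=Y'Y.$$

Given $b$, the entries of $Y-\Theta$ are independent $N(0,\sigma^2)$ variables. Marginally, the rows of $Y$ have covariance matrix $\Sigma=\sigma^2I+M^{1/2}DM^{1/2}$. The components of $y$ orthogonal to $Y$ are fitted by least squares under every candidate, so only the estimation of $\Theta$ matters. The profile loglikelihood is $-\{n\log\det\Sigma+\mathrm{tr}(\Sigma^{-1}W)\}/2$, up to terms free of $\Sigma$.

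Let $\Pi_s$ be the orthogonal projection onto $\mathcal Q_s$ in the trace inner product. Since $\Sigma^{-1}\in\mathcal Q_s$ whenever $\Sigma\in\mathcal Q_s$, candidate $s$ estimates $\Sigma$ by $\Pi_sW/n$, and $\Theta$ by

$$\hat\Theta_s=Y-n\sigma^2YB_s,\qquad B_s=(\Pi_sW)^{-1}.$$

For an orthonormal basis $\{E_\alpha\}$ of $\mathcal Q_s$, define

$$H_s=2\sum_\alpha E_\alpha^2,\qquad \gamma_s=k+1-\lambda_{\max}(H_s).$$

These do not depend on the basis, and $H_1=(k+1)I$. We call $\gamma_s$ the *index* of the structure. For a block-diagonal structure, it is the smallest number of covariances that any one random effect has set to zero. Write $u_s=\mathrm{tr}(B_s)$ and $h_s=\mathrm{tr}\{(H_s+pI)B_s\}$.

PROPOSITION 1. *Under Assumptions 1 and 2, the sequence $n\sum_{s>j}\hat w_s$ $(j=1,\ldots,S-1)$ is almost surely the nonincreasing least squares fit to $(h_j-h_{j+1})/(u_j-u_{j+1})$ with weights $u_j-u_{j+1}$, truncated above at $n$.*

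Thus the isotonic form familiar from nested linear models (Beran & Dümbgen, 1998; Hansen, 2014) survives the estimation of $D$. The following theorem is our main result.

THEOREM 1. *Let Assumptions 1 and 2 hold, with $\sigma^2$ known or estimated. Suppose that one of the following holds:*

(i) *$S=2$, and either $\gamma_2\ge4$, or $k=3$ and $\mathcal Q_2$ is spherical;*

(ii) *$S=3$, $k\ge5$, $\gamma_2\ge4$ and $\mathcal Q_3$ is spherical;*

(iii) *$\gamma_s\ge8s-12$ for $s=2,\ldots,S$;*

(iv) *$\gamma_s\ge4s-4$ for $s=2,\ldots,S$, and $H_s\in\mathcal Q_S$ for all $s$.*

*Then, for every $\beta$, $b$ and $\sigma^2$,*

$$R\{\hat\mu(\hat w)\}\le R(\hat\mu_1)-4\sigma^4E_{y|b}\,\mathrm{tr}(W^{-1}).$$

The inequality holds for each $b$, so it requires neither normal random effects nor a correct candidate. The threshold in (i) and (ii) cannot be lowered.

THEOREM 2. *Let Assumptions 1 and 2 hold with $k$, $p$, $M$ and the structures fixed. Let $\sigma^2$ be known, or estimated with degrees of freedom tending to infinity. Suppose that $\gamma_2<4$, excluding the spherical structure with $k=3$. Then for all large $n$ there is a positive-definite $D$ with $r\{\hat\mu(\hat w)\}>r(\hat\mu_1)$, and hence a $b$ with $R\{\hat\mu(\hat w)\}>R(\hat\mu_1)$.*

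Put $c=k+p+1$. The Efron–Morris estimator $Y-(n-c)\sigma^2YW^{-1}$ dominates $\hat\Theta_1$, and so is a harder benchmark. Efron & Morris (1976) improved it by subtracting $(k^2+k-2)\sigma^2Y/\mathrm{tr}(W)$. Define the regret of a predictor as its marginal risk minus that of the best linear unbiased predictor based on the true $D$.

THEOREM 3. *Let Assumptions 1 and 2 hold, with $S=2$ and $\sigma^2$ known.*

(a) *If $\gamma_2\ge c^2/(2c-4)$, the average has strictly smaller conditional risk than the Efron–Morris estimator for every $b$.*

(b) *Let $\mathcal Q_2$ be spherical, $\Sigma=\lambda I$, and $n\to\infty$ with $k$ and $p$ fixed. The regrets of $\hat\mu_1$ and of both Efron–Morris estimators tend to $k(k+1)\sigma^4/\lambda$. The regret of the average tends to a limit below $4\sigma^4/\lambda$.*

Thus, under sphericity, the classical improvement leaves the limiting regret unchanged, whereas averaging makes it bounded in $k$.

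Constrained fits are the usual choice in practice. They retain the dominance away from singular configurations of the random effects, but can lose it at a singular $D$.

THEOREM 4. *Let Assumptions 1 and 2 hold, with $\sigma^2$ known and constrained fits.*

(a) *Under any of conditions* (i)–(iv)*, there is a constant $C$, depending only on $k$ and $p$, such that $R\{\hat\mu(\hat w)\}<R(\hat\mu_1)$ whenever $\lambda_{\min}(\Theta'\Theta)\ge C\sigma^2(n\log n)^{1/2}$. Theorem 2 also remains valid.*

(b) *Let $S=2$, let $\mathcal Q_2$ be spherical, and fix $k$, $p$, $M$ and a singular $D\ne0$. Then $n^{1/2}[r\{\hat\mu(\hat w)\}-r(\hat\mu_1)]$ has a positive limit.*

For a fixed positive-definite $D$, the eigenvalue in (a) is of order $n$, so the condition holds with probability tending to one. Imbalance is more damaging than the constraint.

THEOREM 5. *Suppose that there are no fixed effects and that $\sigma^2$ is known. Let $Z_i'Z_i=m_gI$ for a fixed proportion $\pi_g>0$ of the clusters, where $g$ takes finitely many values, at least two, and the $m_g>0$ are distinct. Average the constrained fits with $D$ unstructured and with $D=\tau I$. If the true $D$ is positive definite and not a multiple of $I$, then $r\{\hat\mu(\hat w)\}-r(\hat\mu_1)$ has a positive limit as $n\to\infty$.*

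Under balance, the likelihood equations remove the leading noise from the slope of (1). Under imbalance they do not, and the wrong model receives a random weight of order $n^{-1/2}$.

## 3. EXAMPLES

In these examples the design satisfies Assumption 1 with $M=mI$, and the fits are unconstrained. Dominance means dominance for all $b$ and all $n\ge k+p+2$.

*Example* 1. Take the three structures of Zhang et al. (2014): unstructured, diagonal and spherical. The diagonal structure has $H=2I$ and index $k-1$. The spherical structure has $H=2I/k$ and index $k+1-2/k$. By Theorems 1 and 2, the three-model average dominates the unstructured fit if and only if $k\ge5$. If the diagonal candidate is removed, it dominates if and only if $k\ge3$. For $k=3$ and $k=4$, adding a candidate therefore destroys dominance.

*Example* 2. Compound symmetry and the symmetric circulant structure also have index $k-1$. A block-diagonal structure with largest block of size $k_0$ has index $k-k_0$, so averaging it with the unstructured fit dominates if and only if $k-k_0\ge4$. Successive refinements of a block-diagonal structure satisfy $H_s\in\mathcal Q_S$. By (iv), they can be averaged safely if the largest block of candidate $s$ has size at most $k-4(s-1)$.

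*Example* 3. For $p=0$, known $\sigma^2$, and spherical and unstructured candidates, the average is

$$Y-\sigma^2\left\{(n-a)YW^{-1}+\frac{akY}{\mathrm{tr}(W)}\right\},\qquad a=\min\left\{n,\;k+1+\frac{k(k^2+k-2)}{\mathrm{tr}(W)\,\mathrm{tr}(W^{-1})-k^2}\right\}.$$

By Theorem 3 it dominates the Efron–Morris estimator when $k\ge4$. For $k=4$ and spherical $\Sigma$, it lowers the limiting regret from $20\sigma^4/\lambda$ to less than $4\sigma^4/\lambda$.

The simulations of Zhang et al. (2014) use randomly generated $Z_i$ and also vary the fixed effects, so they lie outside our assumptions. Theorems 2, 4 and 5 show that the ordering seen there is not a general law. We have not settled non-nested candidate sets, or the sharp condition for longer chains.

## APPENDIX

### *Preliminary results*

We write $\langle A,B\rangle=\mathrm{tr}(A'B)$ and use the Frobenius norm. The letter $C$ denotes constants that do not depend on $n$, $Y$ or $b$. Put $\tilde H_s=H_s+pI$, so that $\tilde H_1=cI$ and $0\preceq\tilde H_s\preceq(c-\gamma_s)I$. For $i<j$, the matrix $H_i-H_j$ is twice the sum of squares of an orthonormal basis of the complement of $\mathcal Q_j$ in $\mathcal Q_i$. It is therefore nonnegative-definite, and $\gamma_s$ is nondecreasing in $s$.

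If $A,B\in\mathcal Q_s$, then $\mathcal Q_s$ contains $A\bullet B=AB+BA$, $ABA$ and every function of $A$, including its spectral projections. The maps $X\mapsto A\bullet X$ and $X\mapsto AXA$ are self-adjoint and preserve $\mathcal Q_s$, so they commute with $\Pi_s$. Also $\Pi_s$ preserves positive definiteness, since $\mathrm{tr}(P\,\Pi_sW)=\mathrm{tr}(PW)$ for each spectral projection $P$ of $\Pi_sW$.

LEMMA A1. *The matrix $H_s$ commutes with every element of $\mathcal Q_s$.*

*Proof.* Let $A\in\mathcal Q_s$ and $T=AH_s-H_sA$. The map $E\mapsto TE-ET=A\bullet(H_s\bullet E)-H_s\bullet(A\bullet E)$ preserves $\mathcal Q_s$ and is skew-adjoint. If $(\tau_{\alpha\alpha'})$ is its matrix, then $TH_s-H_sT=2\sum\tau_{\alpha\alpha'}E_\alpha\bullet E_{\alpha'}=0$. Hence $\mathrm{tr}(T^2)=\mathrm{tr}\{A(H_sT-TH_s)\}=0$. As $T$ is skew-symmetric, $T=0$. □

For $i<j$, write $A=B_i$, $B=B_j$ and

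$$\delta=Y(A-B),\quad q=u_i-u_j,\quad t=h_i-h_j,\quad \xi=\mathrm{tr}\{A(A-B)\},\quad \zeta=\mathrm{tr}\{\tilde H_iA(A-B)\}.$$

A dot denotes differentiation with respect to $Y$ in the direction $\delta$. Let $\ell(A)$ be the sum of the two largest eigenvalues of $A$.

LEMMA A2. *The following statements hold.*

(a) *For $F\in\mathcal Q_j$, $\mathrm{tr}\{F(A-B)\}=\mathrm{tr}(F\delta'\delta)$. Moreover, $q=\|\delta\|^2$ and $t=\|\delta\tilde H_j^{1/2}\|^2+\|YA(H_i-H_j)^{1/2}\|^2$.*

(b) *$\dot q=-2\xi$ and $\dot t=-2\zeta$.*

(c) *$\xi\le\ell(A)q$.*

(d) *$\zeta\ge-\lambda_{\max}(B)t$, and $\zeta\ge0$ if $H_i\in\mathcal Q_j$.*

*Proof.* (a) We have $\Pi_i(\delta'\delta)=A-2B+BA^{-1}B$ and $\Pi_jA^{-1}=B^{-1}$. Thus $\Pi_j(\delta'\delta)=\Pi_j(A-B)$, which gives the first two claims. For the third, write $t=\mathrm{tr}\{\tilde H_j(A-B)\}+\mathrm{tr}\{(H_i-H_j)A\}$ and use $\Pi_i(AWA)=A$.

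(b) Since $\dot W=W\bullet(A-B)$, we have $\Pi_i\dot W=2I-A^{-1}\bullet B$ and $\Pi_j\dot W=0$. So $\dot B=0$ and $\dot A=-2A^2+A\bullet B$. Take traces and use Lemma A1.

(c) Every spectral projection $P$ of $B$ satisfies $\mathrm{tr}\{P(A^{-1}-B^{-1})\}=0$. A symmetric matrix with zero trace has zero diagonal in some orthonormal basis. Hence $B$ has an orthonormal eigenbasis $e_1,\ldots,e_k$, with eigenvalues $v_m$, such that $e_m'A^{-1}e_m=1/v_m$.

Let $x$ and $z$ be independent draws from the spectral measure of $A$ at $e_m$, and denote their expectation by $E_m$. Then $v_mE_m(1/x)=1$, and so

$$q=\sum_m\{E_m(x)-v_m\}=\sum_mv_mE_m\left\{\frac{(x-z)^2}{2xz}\right\},$$

$$\xi=\sum_m\{E_m(x^2)-v_mE_m(x)\}=\sum_mv_mE_m\left\{(x+z)\frac{(x-z)^2}{2xz}\right\}.$$

Whenever $x\neq z$, we have $x+z\le\ell(A)$.

(d) Let $F\in\mathcal Q_j$ be nonnegative-definite and commute with $B$. By (a),

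$$\mathrm{tr}\{FA(A-B)\}=\mathrm{tr}\{F(A-B)^2\}+\mathrm{tr}(FB\delta'\delta)\ge0.$$

If $H_i\in\mathcal Q_j$, take $F=\tilde H_i$. In general, take $F=\tilde H_j$ and put $\Gamma=H_i-H_j$, which commutes with $B$. Then $\zeta\ge-\mathrm{tr}(B\Gamma A)\ge-\lambda_{\max}(B)\,\mathrm{tr}(\Gamma A)\ge-\lambda_{\max}(B)t$. □

In particular, $u_s$ and $h_s$ are nonincreasing in $s$, and

$$h_1-h_s\ge cu_1-(c-\gamma_s)u_s\ge\gamma_su_1.\tag{A1}$$

### *Proof of Proposition 1*

Since $dB_s=-\sum_\alpha\langle E_\alpha,dW\rangle B_sE_\alpha B_s$,

$$\mathrm{div}(YB_s)=(n-p)u_s-2\sum_\alpha\mathrm{tr}(WB_sE_\alpha B_sE_\alpha)=nu_s-h_s.$$

In the last step $W$ is replaced by $B_s^{-1}$, which is allowed because $(B_sE_\alpha B_s)\bullet E_\alpha\in\mathcal Q_s$. Similarly, $\langle YB_i,YB_j\rangle=u_j$ for $i\le j$. The increments $\delta_j=Y(B_j-B_{j+1})$ are therefore orthogonal.

Put $a_j=n\sum_{s>j}w_s$. The average is $Y-\sigma^2F$, where $F=nYB_1-\sum_ja_j\delta_j$. Up to a term free of $w$, criterion (1) equals

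$$\sigma^4\sum_j\{a_j^2(u_j-u_{j+1})-2a_j(h_j-h_{j+1})\},\qquad n\ge a_1\ge\cdots\ge a_{S-1}\ge0.$$

Almost surely $u_j>u_{j+1}$. The problem is then a bounded isotonic regression, whose solution is the truncation of the unbounded one (Robertson et al., 1988). □

### *The risk identity*

The level sets of the untruncated isotonic fit select a subchain $1=s_1<\cdots<s_{L+1}=S$. From now on, a subscript $l$ refers to the pair $(i,j)=(s_l,s_{l+1})$. At the optimal weights,

$$F=nYB_1-\sum_{l=1}^La_l\delta_l,\qquad a_l=\min(n,t_l/q_l),\qquad a_1\ge\cdots\ge a_L\ge0.$$

Define

$$G_l=\begin{cases}n(2t_l-nq_l),&t_l\ge nq_l,\\ a_lt_l-4(a_l\xi_l-\zeta_l)/q_l,&t_l<nq_l,\end{cases}\qquad G=\sum_lG_l.\tag{A2}$$

In the first case $G_l\ge a_lt_l$.

LEMMA A3. *We have $|G_l|\le Cu_1(1+a_l)$ and, with $\mathrm{var}(\hat\sigma^2)=0$ when $\sigma^2$ is known,*

$$R(\hat\mu_1)-R\{\hat\mu(\hat w)\}=\sigma^4E_{y|b}(G)+\mathrm{var}(\hat\sigma^2)\,E_{y|b}\sum_la_l(2n-a_l)q_l.\tag{A3}$$

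*Proof.* We first verify the conditions of Stein's (1981) identity $E\langle Y-\Theta,F\rangle=\sigma^2E(\mathrm{div}\,F)$. These are absolute continuity on almost every line parallel to an axis, and integrability of the partial derivatives.

By convexity, all minimizers of the criterion give the same $F$. By compactness of the simplex, $F$ is then continuous on $\{W\succ0\}$. It is also semialgebraic, and so locally absolutely continuous on every line in that set. Almost every line parallel to an axis lies in the set, whose complement has codimension $n-p-k+1\ge3$. Outside a closed null set, the subchain and the cases in (A2) are locally constant.

Next,

$$d(YB_s)=(dY)B_s-YB_s^{1/2}\,\Pi_s\{B_s^{1/2}(dW)B_s^{1/2}\}\,B_s^{1/2},$$

and $\|YB_s^{1/2}\|^2=k$. Hence $\|d(YB_s)\|\le(2k+1)u_1\|dY\|$. Lemma A2(a) now gives $\|\nabla q_l\|\le Cu_1q_l^{1/2}$ and $\|\nabla t_l\|\le Cu_1t_l^{1/2}$, so

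$$\|\delta_l\|\,\|\nabla a_l\|\le Cu_1(a_l^{1/2}+a_l).\tag{A4}$$

The derivatives of $F$ are thus bounded by $Cnu_1$. Each diagonal entry of $W^{-1}$ is the reciprocal of the squared distance from one column of $Y$ to the span of the others. Given those columns, this squared distance is $\sigma^2$ times a noncentral $\chi^2_{n-p-k+1}$ variable. Therefore

$$E_{y|b}\{(\sigma^2u_1)^{5/4}\}\le C,\qquad\text{and}\qquad E_{y|b}\{(n\sigma^2u_1)^2\}\le C\ \text{ for large }n.\tag{A5}$$

Stein's identity applies. Given $b$, the estimate $\hat\sigma^2$ is unbiased and independent of $Y$, so $Y-\hat\sigma^2F$ has risk

$$(n-p)k\sigma^2+\sigma^4E(\|F\|^2-2\,\mathrm{div}\,F)+\mathrm{var}(\hat\sigma^2)E\|F\|^2.$$

Orthogonality gives $\|F\|^2=n^2u_1-\sum_la_l(2n-a_l)q_l$. Replacing $nYB_1$ by $F$ reduces $\|F\|^2-2\,\mathrm{div}\,F$ by $\sum_l(2a_lt_l-a_l^2q_l-2\dot a_l)$. When $a_l=t_l/q_l$, Lemma A2(b) gives $\dot a_l=2(a_l\xi_l-\zeta_l)/q_l$. This proves (A3). The bound on $G_l$ follows from (A4) and $t_l\le cu_1$. □

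### *Proof of Theorem 1*

By (A3), it suffices to show that $G\ge4u_1$. For $l=1$ we have $\zeta_1=c\xi_1$ and $t_1=cq_1+g$, where $g=\mathrm{tr}\{(H_1-H_{s_2})B_{s_2}\}\ge\gamma_{s_2}u_{s_2}$. As $n>c$, it follows that $a_1\ge c$. With $\ell=\ell(B_1)\le u_1$, Lemma A2(c) gives, in both cases of (A2),

$$G_1\ge a_1t_1-4(a_1-c)\ell.\tag{A6}$$

*Conditions* (iii) *and* (iv). By (A6), $G_1\ge a_1(t_1-4u_1)+4cu_1$. For $l\ge2$, Lemma A2(c) and (d) give $G_l\ge a_l(t_l-\kappa u_1)$, where $\kappa=8$ under (iii) and $\kappa=4$ under (iv). Since $s_{l+1}\ge l+1$, (A1) gives

$$t_1+\cdots+t_l\ge\gamma_{l+1}u_1\ge\{4+\kappa(l-1)\}u_1.$$

The $a_l$ are nonnegative and nonincreasing, so summation by parts yields $G\ge4cu_1$.

*Condition* (i). The case $\gamma_2\ge4$ is contained in (iii). Let $k=3$ and $B_2=vI$, where $v=3/\mathrm{tr}(W)$. Then $g=10v$ and $t_1\ge4u_1-2v$. The smallest eigenvalue $x$ of $B_1$ is at least $v/3$, and $4\ell-t_1\le2v-4x\le2v/3$. If $4\ell>t_1$, then $x<v/2$, and so $q_1\ge(v-x)^2/x\ge v/2$. Thus $(4\ell-t_1)/q_1\le4/3$ always. As $0\le a_1-c\le g/q_1$, (A6) and (A1) give

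$$G\ge ct_1-4g/3\ge8t_1/3\ge4u_1.$$

*Condition* (ii). If $L=1$, then (A6) and $t_1\ge4u_1$ suffice. Let $L=2$ and $B_3=vI$, where $v=k/\mathrm{tr}(W)\le u_1/5$. If $x_m$ are the eigenvalues of $B_2$, then

$$q_2=\sum_m\frac{(x_m-v)^2}{x_m},\qquad \xi_2=\sum_m(x_m+v)\frac{(x_m-v)^2}{x_m}.$$

The first formula gives $x_m\le q_2+2v$, and the second then gives $\xi_2\le q_2(q_2+3v)$. With Lemma A2(d) and $a_2q_2\le t_2$, this shows that $G_2\ge a_2(t_2-16v)-4t_2$. Hence

$$G\ge\phi(a_1,a_2)=a_1(t_1-4\ell)+4c\ell+a_2(t_2-16v)-4t_2.$$

The affine function $\phi$ is nondecreasing in the direction $(1,0)$, since $t_1\ge4u_1$. For the direction $(1,1)$, note that $t_1+t_2\ge(k+1)u_1-2v$. The reciprocals of the eigenvalues of $B_1$ sum to $k/v$, so the Cauchy–Schwarz inequality gives

$$(k+1)u_1-4\ell\ge\{2(k-3)^{1/2}+(k-2)(k+1)^{1/2}\}^2\,v/k\ge18v.$$

The coefficient of $v$ exceeds $20$ for $k=5$, and exceeds $(k-2)^2(k+1)/k>18$ for $k\ge6$. So $\phi$ is nondecreasing in the direction $(1,1)$ as well.

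The minimum of $\phi$ over $\{a_1\ge c,\ 0\le a_2\le a_1\}$ is therefore attained at $(c,0)$ or $(c,c)$. Using $t_1\ge4u_1$, $0\le t_2\le(c-4)u_1$ and $c\ge6$, we obtain

$$\phi(c,0)=ct_1-4t_2\ge16u_1,\qquad \phi(c,c)\ge c(t_1-16v)\ge4cu_1/5\ge4u_1.\qquad\square$$

### *Proof of Theorem 2*

Take $\sigma=1$. For $\Omega\in\mathcal Q_2$, let $K$ be the operator $X\mapsto\Omega\bullet X/2$ on $\mathcal Q_2^\perp$. Its trace is $\tau=\mathrm{tr}\{(H_1-H_2)\Omega\}/2$. Let $\kappa$ be its largest eigenvalue. We find a positive-definite $\Omega$ with $\tau<4\kappa$, and then show that this inequality prevents dominance. Conditions of this type are familiar in local shrinkage theory (Hansen, 2016).

Let $P\in\mathcal Q_2$ be a nonzero projection of minimal rank $m$ among those with $(H_1-H_2)P=\gamma_2P$. By minimality, $P\mathcal Q_2P=\mathbb RP$. For $\Omega=P$, we have $\tau=m\gamma_2/2$, and the eigenvalues of $K$ lie in $\{0,1/2,1\}$.

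Suppose that $m=1$ and $P=ee'$. If $K=0$, then $\mathcal Q_2$ contains $ex'+xe'$ for every $x\perp e$. On squaring, it contains every $xx'$ with $x\perp e$, and so equals $\mathcal Q_1$, which is excluded. Thus $\kappa\ge1/2$ and $\tau<2\le4\kappa$.

If $m\ge2$, any nonzero $X=PXP$ with zero trace lies in $\mathcal Q_2^\perp$, so $\kappa=1$. For $m=2$ this gives $\tau=\gamma_2<4\kappa$.

Suppose that $m\ge3$, and let $d$ be the dimension of $\{A\in\mathcal Q_2:P\bullet A=A\}$. For such $A$, the matrix $PA^2P$ is a multiple of $P$. Hence, for a unit vector $e$ in the range of $P$, the map $A\mapsto Ae$ is injective into $\ker P$, and $d\le k-m$. Subtracting the trace of $X\mapsto P\bullet X/2$ on $\mathcal Q_2$ from its trace on $\mathcal Q_1$ gives

$$m\gamma_2=m(k+1)-2-d\ge(m-1)(k+2).$$

Since $\gamma_2<4$, this forces $k=m=3$, which is the excluded case.

By continuity and scaling, we can now choose $\Omega\in\mathcal Q_2$ with $0\prec\Omega\prec I$ and $\tau<4\kappa$. If $S\ge3$, we also choose it outside $\mathcal Q_3$. Let $X_0$ be a unit eigenvector of $K$ for $\kappa$. For fixed $\rho$, choose $D$ so that

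$$\Sigma=\Omega^{-1/2}\{I+(2/n)^{1/2}\rho X_0\}\Omega^{-1/2}.$$

This $D$ is positive definite for large $n$. Marginally, the projection of $(n/2)^{1/2}(\Omega^{1/2}W\Omega^{1/2}/n-I)$ onto $\mathcal Q_2^\perp$ converges in distribution to a normal element $X$ with mean $\rho X_0$ and identity covariance. Jointly, $n^{3/2}(B_1-B_2)\to-2^{1/2}\Omega^{1/2}X\Omega^{1/2}$.

Put $Q=\langle X,KX\rangle$. For the pair $(1,2)$, Lemma A2(a) and the resulting identity $\xi=\|B_1-B_2\|^2+\mathrm{tr}(B_2\delta'\delta)$ give

$$n^2q\to2Q,\qquad nt\to2\tau,\qquad n^3\xi\to4\|KX\|^2.$$

If $S\ge3$, then $n(u_2-u_3)$ has a positive limit. The isotonic fit after its first coordinate is at most $cu_1/(u_2-u_3)=O_p(1)$, whereas its first coordinate is of order $n$. Thus $s_2=2$ with probability tending to one. By Lemma A3, the terms with $l\ge2$ contribute $o_p(1)$ to $G$.

Lemma A3 and (A5) make $G$ uniformly integrable, so

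$$E(G)\to\psi(\rho)=E\left[(4\tau-2Q)1(Q\le\tau)+\frac{2\tau}{Q}\left(\tau-\frac{4\|KX\|^2}{Q}\right)1(Q>\tau)\right].\tag{A7}$$

The integrand is bounded in modulus by $C/(1+\|X\|^2)$, and $\rho^2/(1+\|X\|^2)$ is bounded in mean square as $\rho\to\infty$. Hence $\rho^2\psi(\rho)\to2\tau(\tau-4\kappa)/\kappa<0$. Fix $\rho$ with $\psi(\rho)<0$. The last term of (A3) has expectation at most $2c\,\mathrm{var}(\hat\sigma^2)E(nu_1)$, which tends to zero. □

### *Proof of Theorem 3*

Take $\sigma=1$.

(a) By the divergence formula in the proof of Proposition 1, the Efron–Morris estimator improves on $\hat\Theta_1$ by $c^2E_{y|b}(u_1)$. The hypothesis implies $\gamma_2>4$. Indeed, $c^2/(2c-4)>4$ unless $c=4$, and $c=4$ would force $\gamma_2<k+1\le4$.

If $t<nq$, then $\xi\le q(q+u_2)$ and $g\ge\gamma_2u_2$ give

$$G=c^2q+2cg+\frac gq\left(g-\frac{4\xi}q\right)\ge c^2q+(2c-4)g+\frac gq(g-4u_2)>c^2q+(2c-4)\gamma_2u_2\ge c^2u_1.$$

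If $t\ge nq$, then $2at-a^2q$ increases on $[c,n]$, so $G\ge c^2q+2cg>c^2u_1$.

(b) The regret of $Y(I-\hat\Omega)$ is $E\|Y(\hat\Omega-\Sigma^{-1})\|^2$. Since $E(W^{-1})=\Sigma^{-1}/(n-c)$, the regret of the Efron–Morris estimator is $k(k+1)/\lambda$. The regret of $\hat\mu_1$ exceeds this by $c^2E(u_1)=O(1/n)$. The modification lowers it by $(k^2+k-2)^2E\{1/\mathrm{tr}(W)\}=O(1/n)$.

For the average, the derivation of (A7) applies with $\rho=0$ and $\Omega=I/\lambda$. Put $d=k(k+1)/2-1$ and $\chi=\|X\|^2\sim\chi^2_d$. Stein's identity for $(1-d/\chi)_+X$ gives

$$\psi(0)=2(d-\eta)/\lambda,\qquad \eta=E\{(\chi-d)_+^2/\chi\}.$$

The limiting regret is therefore $2(1+\eta)/\lambda$. Integration by parts gives $\eta=2E\{(d/\chi)1(\chi>d)\}<2\,\mathrm{pr}(\chi>d)<1$, because the median of $\chi$ is below its mean. □

### *Proof of Theorem 4*

Take $\sigma=1$. The constrained fit is $Y(I-\Omega_s)$, where $\Omega_s=f(\Pi_sW/n)$ and $f(x)=\min(1/x,1)$ acts on eigenvalues. In particular, $\|Y\Omega_s\|^2\le nk$.

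(a) On the open set $\{W\succ nI\}$, the constrained and unconstrained fits agree, and hence so do the weights. Let $\mathcal E$ be its complement. Each of the four losses involved is at most $2\|Y-\Theta\|^2+2nk+2n^2u_1$. By (A5) and Hölder's inequality, the constraint changes the risk difference by at most $Cn^2\,\mathrm{pr}(\mathcal E)^{1/5}$. This is exponentially small in the construction for Theorem 2, so that theorem remains valid.

Let $\theta=\lambda_{\min}(\Theta'\Theta)$, and let $P$ be the projection onto the column space of $\Theta$. Then

$$\lambda_{\min}(W)\ge\{\theta^{1/2}-\|P(Y-\Theta)\|\}_+^2+\lambda_{\min}(W_0).$$

Here $\|P(Y-\Theta)\|^2\sim\chi^2_{k^2}$, and $W_0=Y'(I-P)Y$ is standard Wishart with $n-p-k$ degrees of freedom. Thus $\mathcal E$ implies that $\|P(Y-\Theta)\|^2\ge\theta/4$ or $\lambda_{\min}(W_0)\le n-\theta/4$. For $\theta\ge8(k+p)$, Bernstein's inequality for the entries of $W_0$ gives

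$$\mathrm{pr}(\mathcal E\mid b)\le C\exp\{-\min(\theta,\theta^2/n)/C\}.$$

By Theorem 1 and Jensen's inequality, the unconstrained gain is at least $4/(\theta+n)$. This exceeds the effect of the constraint once $\theta$ is at least a sufficiently large multiple of $(n\log n)^{1/2}$.

(b) Put $\Omega=\Sigma^{-1}$ and $\Delta=\Omega_1-\Omega_2$. The posterior mean of $\Theta$ is $Y(I-\Omega)$, so

$$\hat w_2=\min(1,T_+/\|Y\Delta\|^2),\qquad T=\langle Y\Omega_1,Y\Delta\rangle-\mathrm{div}(Y\Delta),\tag{A8}$$

$$r\{\hat\mu(\hat w)\}-r(\hat\mu_1)=E\{2\hat w_2\langle Y(\Omega-\Omega_1),Y\Delta\rangle+\hat w_2^2\|Y\Delta\|^2\}.\tag{A9}$$

We may restrict $V=W/n$ to a small neighbourhood of $\Sigma$, at an exponentially small cost. There $\Omega_2=\hat\omega I$, with $\hat\omega$ close to $\omega=k/\mathrm{tr}(\Sigma)<1$, and $\|Y\Delta\|^2$ is of exact order $n$. The map $V\mapsto f(V)$ is Lipschitz, so $\mathrm{div}(Y\Delta)=n\,\mathrm{tr}(\Delta)+O(1)$. Consequently

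$$T=-n(1-\hat\omega)\,\mathrm{tr}\{(I-V)_+\}+O(1),$$

and $n\hat w_2$ is bounded.

Let $\Xi$ be the standard normal limit of $(n/2)^{1/2}\Omega^{1/2}(V-\Sigma)\Omega^{1/2}$. Let $\Xi_0$ be its compression to the null space of $\Sigma-I$. The event $\{V\succ I\}$ converges jointly to $\{\Xi_0\succ0\}$. Off this event, $\hat w_2=0$ except with vanishing probability. On it, Proposition 1 shows that $n\hat w_2$ tends to $a_*>0$, the value of $(h_1-h_2)/(u_1-u_2)$ at $W=\Sigma$. On the same event,

$$n^{-1/2}\langle Y(\Omega-\Omega_1),Y\Delta\rangle\to2^{1/2}\,\mathrm{tr}\{\Xi(\Omega-\omega I)\}.$$

The bound $\|\Omega_1-\Omega\|\le\|V-\Sigma\|$ gives uniform integrability, and the last term of (A9) is $O(1/n)$. The other blocks of $\Xi$ have mean zero and are independent of $\Xi_0$. Hence $n^{1/2}$ times (A9) tends to

$$2^{3/2}a_*(1-\omega)\,E\{\mathrm{tr}(\Xi_0)1(\Xi_0\succ0)\}>0.\qquad\square$$

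### *Proof of Theorem 5*

Take $\sigma=1$. In group $g$, let $Y_g$ have rows $m_g^{-1/2}y_i'Z_i$. Put $V_g=Y_g'Y_g/(n\pi_g)$, $\Sigma_g=I+m_gD$ and $\Omega_g=\Sigma_g^{-1}$. Both fits minimize

$$\sum_g\pi_g\big[\log\det(I+m_g\tilde D)+\mathrm{tr}\{(I+m_g\tilde D)^{-1}V_g\}\big],$$

which is coercive in $\tilde D\succeq0$ uniformly in the data. When $V_g=\Sigma_g$ for all $g$, each summand has a unique nondegenerate minimum. It lies at $D$ for the unstructured model, and at $\tau I$ with $\tau=\mathrm{tr}(D)/k$ for the spherical model. Both fits are therefore smooth functions of $(V_g)$ near $(\Sigma_g)$. The complement of this neighbourhood contributes an exponentially small amount to the risks, because the fitted shrinkage matrices lie between $0$ and $I$.

Formulae (A8) and (A9) hold after summation over groups, and $\Delta_g$ tends to

$$\Delta_g^*=m_g\Omega_g(\tau I-D)/(1+m_g\tau).$$

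Let $\Xi=(\Xi_g)$ be the standard normal limit of the matrices $(n\pi_g/2)^{1/2}\Omega_g^{1/2}(V_g-\Sigma_g)\Omega_g^{1/2}$. Let $\mathcal P$ be the orthogonal projection onto

$$\mathcal T=\{(\pi_g^{1/2}m_g\Omega_g^{1/2}J\Omega_g^{1/2})_g:J=J'\}.$$

Linearizing the likelihood equations shows that the unstructured estimates of $(\Sigma_g)$, standardized in the same way, converge to $\mathcal P\Xi$. Put $z=(\pi_g^{1/2}\Delta_g^*)_g$. The divergence in (A8) is $n\sum_g\pi_g\mathrm{tr}(\Delta_g)+O(1)$, so

$$n^{-1/2}T\to2^{1/2}\langle\Xi-\mathcal P\Xi,z\rangle,\qquad n^{-1/2}\langle Y(\Omega-\Omega_1),Y\Delta\rangle\to2^{1/2}\langle\mathcal P\Xi,z\rangle.$$

These two limits are independent. Also $\|Y\Delta\|^2/n\to\kappa=\sum_g\pi_g\mathrm{tr}(\Delta_g^{*2}\Sigma_g)>0$. On the neighbourhood, the integrand in (A9) is bounded in modulus by $C(1+n\sum_g\|V_g-\Sigma_g\|^2)$, which is uniformly integrable. The expectation of the cross term therefore tends to zero, and (A9) tends to $\|z-\mathcal Pz\|^2/\kappa$.

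Finally, $z\in\mathcal T$ would require $J=(\tau I-D)/(1+m_g\tau)$ for every $g$. This is impossible, since $D\ne\tau I$, $\tau>0$ and the $m_g$ are distinct. □

## REFERENCES

BARNHARD, H. (2026). Assumption-lean shrinkage and model averaging for spatial parameters. arXiv: 2606.12324.

BERAN, R. & DÜMBGEN, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26**, 1826–56.

EFRON, B. & MORRIS, C. (1972). Empirical Bayes on vector observations: An extension of Stein's method. *Biometrika* **59**, 335–47.

EFRON, B. & MORRIS, C. (1976). Multivariate empirical Bayes and estimation of covariance matrices. *Ann. Statist.* **4**, 22–32.

GREVEN, S. & KNEIB, T. (2010). On the behaviour of marginal and conditional AIC in linear mixed models. *Biometrika* **97**, 773–89.

HANSEN, B. E. (2007). Least squares model averaging. *Econometrica* **75**, 1175–89.

HANSEN, B. E. (2014). Model averaging, asymptotic risk, and regressor groups. *Quant. Econ.* **5**, 495–530.

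HANSEN, B. E. (2016). Efficient shrinkage in parametric models. *J. Economet.* **190**, 115–32.

JENSEN, S. T. (1988). Covariance hypotheses which are linear in both the covariance and the inverse covariance. *Ann. Statist.* **16**, 302–22.

LIANG, H., WU, H. & ZOU, G. (2008). A note on conditional AIC for linear mixed-effects models. *Biometrika* **95**, 773–8.

MATSUDA, T., KOMAKI, F. & STRAWDERMAN, W. E. (2023). Double shrinkage priors for a normal mean matrix. arXiv: 2311.13137.

ROBERTSON, T., WRIGHT, F. T. & DYKSTRA, R. L. (1988). *Order Restricted Statistical Inference*. New York: Wiley.

SEELY, J. (1971). Quadratic subspaces and completeness. *Ann. Math. Statist.* **42**, 710–21.

STEIN, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–51.

TSUKUMA, H. & KUBOKAWA, T. (2007). Methods for improvement in estimation of a normal mean matrix. *J. Mult. Anal.* **98**, 1592–610.

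YUASA, R. & KUBOKAWA, T. (2023). Weighted shrinkage estimators of normal mean matrices and dominance properties. *J. Mult. Anal.* **194**, 105138.

ZHANG, X., ULLAH, A. & ZHAO, S. (2016). On the dominance of Mallows model averaging estimator over ordinary least squares estimator. *Econ. Lett.* **142**, 69–73.

ZHANG, X., ZOU, G. & LIANG, H. (2014). Model averaging and weight choice in linear mixed-effects models. *Biometrika* **101**, 205–18.
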